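# Sharp Approximation Rates for a Rotation Equivariant Architecture on 2D Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bökman, Kahl and Flinth proved that the architecture underlying ZZ-Net approximates every continuous, rotation equivariant and permutation invariant function of $m$ points in the plane. Their theorem gives no bound on the size of the network. We determine that size for the unmodified architecture with ReLU activations.

With $N$ parameters, the worst-case error on 1-Lipschitz functions is
$$N^{-2/(2m-1)}\sqrt{1+m/\log N}$$
up to absolute constants, once $N$ exceeds a fixed power of $m$. For fixed $m$ and any smoothness $s>0$, the error is of exact order $N^{-2s/(2m-1)}$.

The upper bounds rest on a stronger form of universality. Any ordinary ReLU network approximating a symmetric function can be converted into this architecture, at resolution $\delta$, by adding $O(m\log(m/\delta))$ parameters and three more per layer.

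## 1. Introduction

Keypoints in an image come as a list whose order carries no information and whose coordinate frame is arbitrary. A network for such data can be built to respect both facts. One then wants to know which functions it can express, and how many parameters it needs to do so.

**Equivariance.** We identify the plane with $\mathbb C$ and its rotations with the unit circle $\mathbb S$. A permutation $\sigma\in S_m$ reorders a cloud $Z=(z_0,\dots,z_{m-1})\in\mathbb C^m$ into $\sigma^*Z$. As in [1], $\mathcal R(m)$ is the space of continuous $f:\mathbb C^m\to\mathbb C$ with
$$f(\theta\sigma^*Z)=\theta f(Z),\qquad \theta\in\mathbb S,\ \sigma\in S_m.$$
The main theorem of Bökman, Kahl and Flinth [1] says that their class of networks $\mathcal{NR}(m)$ is dense in $\mathcal R(m)$.

We strengthen that theorem in two ways. First, we show that for each individual target, $\mathcal{NR}(m)$ needs essentially no more parameters than an unconstrained network (Theorem 1 and Corollary 2). We then prove matching upper and lower bounds on its worst-case error (Theorem 3). They cover every order of smoothness, and for Lipschitz functions they are sharp in $m$ and $N$ simultaneously.

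### 1.1 Related work

Universality or completeness is now known for many point cloud networks, also in higher dimension [2–5]. Sverdlov, Rosen and Dym [6] give a bi-Lipschitz invariant model in the plane, built from bi-Lipschitz multiset embeddings such as sorting.

The closest quantitative work is that of Siegel, Hordan, Lawrence, Syed and Dym [7]. They treat Deep Sets, transformers, bi-Lipschitz models and frame averaging, in every dimension. For Hölder functions of order $s\le1$ that are invariant to permutations and rigid motions, they use $\epsilon^{-D/(2s)}$ parameters up to logarithms, where $D$ is the dimension of the orbit space. They leave higher smoothness for future work. They also point out that asymptotic rates, which ignore constants, may be too coarse for comparing models. We address both points in the planar setting of [1].

For permutation invariant networks, the comparison with unconstrained networks up to an additive overhead is studied in [8] under the name *additive universality*. Theorem 1 is a result of this type for the continuous group $SO(2)\times S_m$ and equivariant outputs.

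Our construction is a weighted frame in the spirit of [9, 10]. The new ingredients are a frame based on spirals, with one element per point, and a way of computing it using only the layers of [1]. We also use optimal rates for ordinary networks [11, 12], Yarotsky's squaring network [13], the median device of [14], the CORDIC iteration [15] and Barron's sampling argument [17]. The lower bounds follow the VC-dimension method [13, 16].

**Notation.** Throughout, $m\ge2$ and $[m]=\{0,\dots,m-1\}$. The transposition of $0$ and $j$ is $\tau_j$, and $\mathrm{Stab}(0)$ is the group of permutations fixing $0$. We write $\mathbb D$ for the closed unit disc, $\|Z\|$ for the Euclidean norm, $\|Z\|_\infty=\max_j|z_j|$, and $\|f\|_K=\sup_K|f|$. We put $x_+=\max(x,0)$ and $\operatorname{cl}(x)=x_+-(x-1)_+$. The $k$-th largest entry of a real vector $v$ is $v_{(k)}$. The modulus of continuity is
$$\omega_f(\delta)=\sup\{|f(Z)-f(Z')|:\ Z,Z'\in\mathbb D^m,\ \|Z-Z'\|_\infty\le\delta\}.$$
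Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and may change between occurrences.

## 2. Approximating functions in $\mathcal R(m)$

### 2.1 The architecture and its size

The networks in $\mathcal{NR}(m)$ have the form
$$\Psi(Z)=\sum_{j\in[m]}\alpha(\tau_j^*Z)\,\psi(z_j).\tag{1}$$
The *vector unit* $\psi$ alternates complex-linear maps with the nonlinearity $\rho_{\mathbb C}(z,\eta)=(|z|-\eta)_+z/|z|$. The *weight unit* $\alpha$ has the following parts, where we view each complex channel as two real ones.

**Early layers.** These are $\mathrm{Stab}(0)$-equivariant affine maps, each followed by the ReLU. The first acts on $T=Z\otimes\overline Z$. Between two channels it is a combination of 15 fixed maps listed in [1], among them $T\mapsto Te_0=\overline{z_0}Z$. In subsequent layers, the map between two channels is a combination of
$$v\mapsto v,\qquad \langle\mathbf 1,v\rangle\mathbf 1,\qquad v_0\mathbf 1,\qquad v_0e_0,\qquad\langle\mathbf 1,v\rangle e_0.$$
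Biases are combinations of $\mathbf 1$ and $e_0$.

**Summation and late layers.** The entries of each channel are summed, and the sums are fed to an ordinary feedforward ReLU network (an MLP).

The *size* of a network is its number of nonzero real weights plus its number of bias and threshold parameters. The *depth* of an MLP is its number of affine layers. The depth of $\Psi$ is the number of affine layers of $\alpha$.

### 2.2 Universality with a small overhead

Let $\Sigma=[0,1]\times\mathbb D^{m-1}$. This slice of $\mathbb D^m$ has real dimension $2m-1$.

**Theorem 1.** *Let $F:\mathbb C^m\to\mathbb C$ be any MLP and let $0<\delta<1$. There is $\Psi\in\mathcal{NR}(m)$ with*
$$\operatorname{size}\Psi\le\operatorname{size}F+3\operatorname{depth}F+Cm\log\frac m\delta,\qquad \operatorname{depth}\Psi\le\operatorname{depth}F+C\log\frac m\delta,$$
*such that every $f\in\mathcal R(m)$ with $\|f\|_{\mathbb D^m}\le1$ satisfies*
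$$\|\Psi-f\|_{\mathbb D^m}\le\|F-f\|_\Sigma+\omega_f(\delta)+\delta.$$
*Alternatively, one can have $\operatorname{depth}\Psi\le\operatorname{depth}F+C$, with $(m/\delta)^C$ as the last term of the size bound.*

No symmetry or weight bound is assumed of $F$. After rescaling, the universality of MLPs and Theorem 1 give the main theorem of [1] for ReLU activations.

*Proof sketch.* The full proof is in Sections A.1–A.3.

**Step 1: Ordering along a spiral.** The $j$-th term of (1) can rotate the cloud so that $z_j$ is real. To apply $F$, it must also order the other points. It moves them radially onto a tightly wound spiral and sorts them along it. This fails only near a second spiral, the *cut*, which runs halfway between the turns of the first.

**Step 2: Some cut is free.** Each point places its cut just beside itself. By the pigeonhole principle, one of these cuts avoids all points away from the origin. We average over the points whose cut is free. Since the terms of (1) share their parameters, $F$ is stored only once.

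**Step 3: Computation by summation.** Sorting is done by a continuous version of bisection. Each term must also know the total weight of all terms, without communicating with the others. It obtains this from a table with $2m$ entries.

### 2.3 Comparison with unconstrained networks

Let $S(f,\epsilon)$ be the least size of an MLP within $\epsilon$ of $f$ on $\mathbb D^m$. Let $S_{\mathcal{NR}}(f,\epsilon)$ be the same quantity for $\mathcal{NR}(m)$.

**Corollary 2.** *Let $f\in\mathcal R(m)$, $\|f\|_{\mathbb D^m}\le1$ and $0<\epsilon\le1/2$.*

*(i) If $\omega_f(\delta)\le B\delta^\beta$ with $B\ge1$ and $0<\beta\le1$, then*
$$S_{\mathcal{NR}}(f,2\epsilon)\le4S(f,\epsilon)+C\beta^{-1}m\log(mB/\epsilon).$$

*(ii) If $f$ is $C^2$, then $S_{\mathcal{NR}}(f,2\epsilon)\le C_f\,S(f,\epsilon)$, where $C_f$ does not depend on $\epsilon$.*

*(iii) Suppose $f(Z)=\int(\operatorname{Re}\langle a,Z\rangle+b)_+\,d\nu(a,b)$ on $\mathbb D^m$, for a complex measure $\nu$ of total variation at most 1 on $\{\sum_j|a_j|+|b|\le1\}$. Then $S_{\mathcal{NR}}(f,2\epsilon)\le Cm^2\epsilon^{-2}$.*

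## 3. Optimal rates

For a class $\mathcal F\subset\mathcal R(m)$, put
$$E_N(\mathcal F)=\sup_{f\in\mathcal F}\ \inf_{\Psi\in\mathcal{NR}(m),\ \operatorname{size}\Psi\le N}\|f-\Psi\|_{\mathbb D^m}.$$
Let $\mathcal L_m$ consist of the $f\in\mathcal R(m)$ that are 1-Lipschitz for the Euclidean norm.

For $s>0$, write $s=\ell+\beta$ with $\ell$ an integer and $0<\beta\le1$. Let $\mathcal F_m^s$ consist of the $f\in\mathcal R(m)$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by 1, those of order $\ell$ being $\beta$-Hölder with constant 1.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following hold for all $m\ge2$ and $N\ge m^{C_0}$.*

*(i) With absolute constants $c,C$,*
$$c\,N^{-\frac2{2m-1}}\sqrt{1+\frac m{\log N}}\ \le\ E_N(\mathcal L_m)\ \le\ C\,N^{-\frac2{2m-1}}\sqrt{1+\frac m{\log N}}.$$

*(ii) For every $s>0$,*
$$c_{m,s}\,N^{-\frac{2s}{2m-1}}\ \le\ E_N(\mathcal F^s_m)\ \le\ C_{m,s}\,N^{-\frac{2s}{2m-1}}.$$

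The proof is in Sections A.5 and A.6.

To interpret (i), divide by $\sqrt m$. This gives the functions that are 1-Lipschitz for the 2-Wasserstein distance between clouds. Their error is of order $1/\sqrt{\log N}$, whatever the number of points, until $N$ is exponential in $m$. Beyond that size, it is of order $m^{-1/2}N^{-2/(2m-1)}$.

The two symmetries play different roles. Rotations lower the dimension from $2m$ to $2m-1$. Permutations remove, for large $N$, the factor $\sqrt m$ that a direct application of [11] on $\Sigma$ would leave.

### 3.1 Limitations

The results concern one cloud in the plane and ReLU activations. They count parameters, not operations: the network of Theorem 1 evaluates $F$ once per point. As in [7, 11, 12], weights are real numbers of unrestricted size and precision. We have not optimized the constants, and we make no claim about training.

## 4. Conclusions

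The architecture of [1] can reproduce the accuracy of any unconstrained ReLU network on $\mathcal R(m)$ with a small overhead. This yields its exact approximation rate for every order of smoothness, and its error on Lipschitz functions up to absolute constants. The spiral construction is specific to the plane, and we leave the corresponding questions for $SO(3)$ open.

## A. Proofs

### A.1 Building blocks

We use the following standard facts without comment.

- A value can be carried through a layer with $O(1)$ parameters.
- The minimum, maximum or median of boundedly many values is an MLP of size $O(1)$.
- A continuous piecewise linear function of one variable with $n$ pieces is an MLP of depth 2 and size $O(n)$.
- Early layers can apply an MLP entrywise, with the same size up to a constant factor.

**Lemma 4.** *Let $\Lambda\ge2$. Consider $x^2$, $\cos x$ and $\sin x$ on $[-\Lambda,\Lambda]$, $\sqrt x$ on $[0,\Lambda]$, $1/x$ on $[1/\Lambda,\Lambda]$, and $\arcsin x$ on $[-1,1]$. Each is approximated within $1/\Lambda$ by an MLP of size $O(\log\Lambda)$, and also by one of depth 2 and size $\Lambda^{O(1)}$.*

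*Proof.* Piecewise linear interpolation gives the second claim. For $x^2$, the first claim is a rescaling of [13, Proposition 2], which gives accuracy $\epsilon$ on $[0,1]$ with size $O(\log(1/\epsilon))$.

For the other functions, let each of $p,q$ be one of the curves $t\mapsto t$, $e^t$, $e^{\mathrm it}$. On each curve, shifting $t$ by a constant is an affine map. We convert $p(t)$ to approximately $q(t)$ for $t\in[0,T]$, where $T=\pi$ if $p(t)=e^{\mathrm it}$. Put $\eta=2^{-n}T$ with $n\ge2$.

Call $t\in[0,T+\eta)$ *admissible* if its distance to $\eta\mathbb Z$ is at least $\eta/8$. For such $t$, keep a pair $(p(u),q(v))$, starting from $(u,v)=(t,0)$. For $a=T/2,T/4,\dots,\eta$ in turn, replace $(u,v)$ by $(u-a,v+a)$ if $u\ge a$. Before step $a$ we have $0\le u<2a+\eta$. Hence $0\le t-v<2\eta$ at the end, and at every test
$$\eta/8\le|u-a|\le3T/4.$$
The test is therefore decided by the sign of $u-a$, $e^u-e^a$ or $\sin(u-a)$, respectively. This is an affine function of $p(u)$ that stays away from zero. A steep ramp gives the outcome $b\in\{0,1\}$ exactly. For $|x|\le B$ we have
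$$bx=(x-B(1-b))_+-(-x-B(1-b))_+,$$
so each step has size $O(1)$.

For arbitrary $t\in[0,T]$, at least two of $t$, $t+\eta/3$ and $t+2\eta/3$ are admissible. Run three copies on these values and take the median of each real output coordinate. The size is $O(n)$, and the error is at most $C\eta\sup_{[0,T+\eta]}|q'|$.

After affine shifts, this gives the following, each with accuracy $\Lambda^{-K}$ and size $O_K(\log\Lambda)$ for any fixed $K$:

- $\cos$ and $\sin$ on $[-\Lambda,\Lambda]$;
- $\exp$ on $[-K\log\Lambda,K\log\Lambda]$;
- $\log$ on $[\Lambda^{-K},\Lambda^K]$.

Now $1/x=\exp(-\log x)$, and $\sqrt x$ is within $\Lambda^{-2}$ of $\exp(\frac12\log(x+\Lambda^{-4}))$.

Finally, $\arcsin x=\pi/2-t$, where $e^{\mathrm it}=x+\mathrm i\sqrt{1-x^2}$ and $t\in[0,\pi]$. Here the input $e^{\mathrm it}$ is known only approximately. Its updates are isometries and the tests have margin at least $\sin(\eta/8)$. With steep enough ramps, an input error of $\eta/20$ thus changes no outcome in the admissible copies. ∎

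**Lemma 5.** *Let $\Lambda\ge2$ and $1\le k\le m$. From a channel $v\in[-\Lambda,\Lambda]^m$, early layers of size $O(\log\Lambda)$ produce a constant channel within $1/\Lambda$ of $v_{(k)}$. So do early layers of depth $O(1)$ and size $\Lambda^{O(1)}$.*

*Proof.* Suppose a constant channel holds $a$ with $v_{(k)}\in[a,a+3\eta]$. Initially $a=-\Lambda$ and $3\eta=2\Lambda$. With $O(1)$ parameters, compute
$$b=\operatorname{cl}\Big(\sum_j\operatorname{cl}\Big(\frac{v_j-a-\eta}\eta\Big)-k+1\Big),\qquad a'=a+b\eta.$$
If $b>0$, at least $k$ entries exceed $a+\eta$, so $v_{(k)}>a+\eta$. If $b<1$, fewer than $k$ entries are at least $a+2\eta$, so $v_{(k)}<a+2\eta$. In each of the cases $b=0$, $0<b<1$ and $b=1$, we get $v_{(k)}\in[a',a'+2\eta]$. The interval shrinks by the factor $2/3$, so $O(\log\Lambda)$ steps suffice.

For bounded depth, put $u_j=\Lambda(v_j+\Lambda)$ and compute
$$\sum_{a=0}^{\lceil2\Lambda^2\rceil}\operatorname{cl}\Big(\sum_j\operatorname{cl}(u_j-a)-k+1\Big).\tag{2}$$
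The term with index $a$ equals 1 if $u_{(k)}\ge a+1$ and 0 if $u_{(k)}\le a$. Thus (2) is within 1 of $u_{(k)}$. ∎

We also need the entrywise minimum of $n$ channels with values in $[-\Lambda,\Lambda]$. A binary tree computes it exactly with size $O(n)$ and depth $O(\log n)$. Formula (2), with $j$ running over the channels and $k=n$, gives it within $1/\Lambda$ with bounded depth and size $n\Lambda^{O(1)}$.

### A.2 The spiral frame

Fix $0<\delta<1$. For $Z\in\mathbb D^m$, define radii and twisted phases by
$$r_j=|z_j|,\qquad \zeta_j=\frac{e^{\mathrm ir_j/\delta}z_j}{\max(r_j,\delta)}.$$
The following function measures how much the cloud obstructs a cut placed beside the phase $q\in\mathbb D$:
$$h(q)=\sum_{l\in[m]}\Big(2\operatorname{cl}(r_l/\delta-2)-m^2|\zeta_l-e^{\mathrm i\pi/m}q|^2\Big)_+.$$
The weights are
$$g_j=\big(\operatorname{cl}(r_j/\delta-1)-h(\zeta_j)\big)_+,\qquad \lambda_j(Z)=\frac{g_j}{\max(1,\sum_lg_l)}.\tag{3}$$
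To define the ordering used by the point $0$, put $\gamma=e^{\mathrm i\pi/m}\zeta_0$, $u_j=-\overline\gamma\zeta_j$, and
$$\phi_j=2\arcsin\frac{\operatorname{Im}u_j}{\max(|1+u_j|,1/m)},\qquad t_j=r_j-\delta\phi_j,\qquad\Gamma(t)=-\gamma\operatorname{cl}(t)e^{-\mathrm it/\delta}.$$
Let $t_{(1)}\ge\dots\ge t_{(m-1)}$ be the sorted values $t_1,\dots,t_{m-1}$, and set
$$Y(Z)=\big(z_0,\Gamma(t_{(1)}),\dots,\Gamma(t_{(m-1)})\big)\in\mathbb D^m.\tag{4}$$

**Lemma 6.**

*(i) The $\lambda_j$ are nonnegative and rotation invariant, $\lambda_0(\tau_j^*Z)=\lambda_j(Z)$, and $\lambda_j=0$ if $r_j\le\delta$.*

*(ii) We have $\sum_j\lambda_j\le1$, with equality if $\|Z\|_\infty\ge2\delta$.*

*(iii) If $\lambda_0(Z)>0$, then $\|Y(Z)-\sigma^*Z\|_\infty\le10\delta$ for some permutation $\sigma$.*

*Proof.* (i) A rotation multiplies all $\zeta_j$ by the same unit number. The claims now follow from (3).

(ii) The inequality is clear. Suppose $J=\{l:r_l\ge2\delta\}$ is nonempty. The phases $\zeta_l$ with $l\in J$ cut the unit circle into at most $m$ arcs. One arc has length at least $2\pi/m$. Let it start, counterclockwise, at $\zeta_j$ with $j\in J$. Then
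$$|\zeta_l-e^{\mathrm i\pi/m}\zeta_j|\ge2\sin\frac\pi{2m}\ge\frac2m\qquad(l\in J).$$
So the terms of $h(\zeta_j)$ with $l\in J$ vanish. The other terms vanish because $r_l<2\delta$. Hence $g_j=1$, and the weights sum to 1.

(iii) We have $r_0>\delta$, so $|\gamma|=1$, and we have $h(\zeta_0)<1$.

If $r_j\ge3\delta$, the latter inequality gives $|1+u_j|=|\gamma-\zeta_j|>1/m$. Also $|u_j|=1$. For $|\phi|<\pi$ one has $\sin\phi/|1+e^{\mathrm i\phi}|=\sin(\phi/2)$, and so $u_j=e^{\mathrm i\phi_j}$. It follows that
$$z_j=r_je^{-\mathrm ir_j/\delta}\zeta_j=-\gamma r_je^{-\mathrm it_j/\delta},\qquad|\Gamma(t_j)-z_j|=|\operatorname{cl}(t_j)-r_j|\le\pi\delta.$$
If $r_j<3\delta$, then $|\Gamma(t_j)-z_j|\le(3+\pi)\delta+3\delta\le10\delta$. Take $\sigma$ to be a permutation that fixes $0$ and sorts $t_1,\dots,t_{m-1}$. ∎

### A.3 Proof of Theorem 1

Put $\Lambda=m/\delta$ and
$$W=\frac{\overline{z_0}Z}{\max(|z_0|,\delta)}\in\Sigma.$$
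If $|z_0|\ge\delta$, then $W$ is a rotation of $Z$. Otherwise $|w_0|<\delta$ as well. In both cases $\lambda_0(W)=\lambda_0(Z)$.

**Step 1: An exact program for $\lambda_0(W)$ and $Y(W)$.** The first layer supplies $\overline{z_0}Z$, whose entry $0$ is $|z_0|^2$. We allow the following operations on channels:

- the affine maps of the early layers, and the ReLU;
- the functions of Lemma 4, applied entrywise;
- order statistics of a channel;
- a single entrywise minimum of $2m$ channels.

Products and moduli reduce to squares and square roots. Thus $W$, and the vectors $r,\zeta,t$ belonging to $W$, take $O(1)$ operations. Replacing $t$ by $t-t_0e_0-4e_0$ puts entry $0$ below all others. Then (4) takes $m-1$ order statistics and $m-1$ evaluations of $\Gamma$, done in parallel.

The values $h(\zeta_j)$ involve all pairs of points, so we obtain them from a table. Let $x_j=\operatorname{Re}\zeta_j$, and let $Q$ be the list of the $2m$ numbers
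$$x_{(k)}\pm\mathrm i\sqrt{1-x_{(k)}^2},\qquad k=1,\dots,m.$$
Each $q\in Q$ is held in constant channels, so $h(q)$ takes $O(1)$ operations, one of them a summation. Now compute entrywise
$$h_j^*=\min_{q\in Q}\big(h(q)+4m^3|\zeta_j-q|\big)\ge0.$$
If $r_j\ge\delta$, then $|\zeta_j|=1$ and so $\zeta_j\in Q$. Since $h$ is $4m^3$-Lipschitz on $\mathbb D$, we get $h_j^*=h(\zeta_j)$. If $r_j<\delta$, then (3) gives $g_j=0$ with either value. We may therefore use $h^*_j$ in (3), and $O(1)$ further operations give $\lambda_0(W)$.

The whole program has $O(m)$ operations, arranged in $O(1)$ stages.

**Step 2: Implementation.** All values and coefficients in the program are bounded by $\Lambda^{O(1)}$, and all denominators are at least $1/\Lambda$. Clip the arguments of each nonlinear operation to its domain. A perturbation of size $e\le1$ in the arguments of an operation then changes its result by at most $\Lambda^{O(1)}\sqrt e$.

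The number of stages is bounded. Hence, for a large absolute $K$, performing each operation within $\Lambda^{-K}$ gives all outputs within $\delta/(4m)$.

By Section A.1, this takes early layers of size $O(m\log\Lambda)$ and depth $O(\log\Lambda)$, including the cost of carrying $O(m)$ channels. Alternatively, it takes size $\Lambda^{O(1)}$ and bounded depth. We obtain constant channels holding $\widetilde\lambda$ and $\widetilde Y$ with
$$|\widetilde\lambda-\lambda_0(Z)|\le\frac\delta{4m},\qquad\|\widetilde Y-(1-\delta)Y(W)\|_\infty\le\delta.$$
By clipping, we may assume that $\widetilde\lambda\in[0,1]$ and that the real number $\widetilde y_0$ is nonnegative. Then $\widetilde Y\in\Sigma$.

**Step 3: The late layers and the vector unit.** Add 1 to each real coordinate of $\widetilde Y$, so that it passes the last early ReLU, and divide all channels by $m$ before the summation. The shift is absorbed in the first bias of $F$.

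The late layers apply $F$ once while carrying $\widetilde\lambda$. In each layer this costs one weight, one bias, and possibly the bias of an idle neuron that completes a complex channel.

Let $\widehat F$ be $F$ with its real and imaginary parts clipped to $[-1,1]$. This does not increase its error on $\Sigma$. A final multiplication by Lemma 4 gives a weight unit with
$$|\alpha(Z)-\lambda_0(Z)\widehat F(\widetilde Y)|\le\delta/m.\tag{5}$$
For the vector unit take
$$\psi(z)=\tfrac2\delta\big(\rho_{\mathbb C}(z,\delta/2)-\rho_{\mathbb C}(z,\delta)\big).$$
It satisfies $|\psi|\le1$, and $\psi(z)=z/|z|$ for $|z|\ge\delta$.

**Step 4: The error.** Suppose $\lambda_j(Z)>0$ and put $\theta=z_j/|z_j|=\psi(z_j)$. On input $\tau_j^*Z$ we have $W=\overline\theta\tau_j^*Z$. By Lemma 6(iii), $\widetilde Y$ is within $12\delta$ of a permutation of $W$, where $f$ takes the value $\overline\theta f(Z)$. Therefore
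$$|\widehat F(\widetilde Y)\psi(z_j)-f(Z)|\le\|F-f\|_\Sigma+\omega_f(12\delta).$$
Put $\lambda=\sum_j\lambda_j(Z)$. If $\lambda<1$, then $\|Z\|_\infty<2\delta$. Equivariance forces $f(0)=0$, so in that case $|f(Z)|\le\omega_f(2\delta)$. Summing over $j$ and using (5),
$$|\Psi(Z)-f(Z)|\le\delta+\lambda\big(\|F-f\|_\Sigma+\omega_f(12\delta)\big)+(1-\lambda)\,\omega_f(2\delta).$$
Replacing $\delta$ by $\delta/12$ gives the theorem. ∎

### A.4 Proof of Corollary 2

(i) Use Theorem 1 with $\delta=(\epsilon/2B)^{1/\beta}$, and note that $\operatorname{depth}F\le\operatorname{size}F$.

(ii) If $f$ is affine on $\mathbb D^m$, its symmetries make it a complex multiple of $\sum_jz_j$ there. This is a network (1) of bounded size.

Otherwise, there is a segment in $\mathbb D^m$ along which the second derivative of $\operatorname{Re}f$ or $\operatorname{Im}f$ stays away from zero. A piecewise linear $\epsilon$-approximation on that segment needs at least $c_f\epsilon^{-1/2}$ pieces. An MLP of size $S$ has at most $2^S$ pieces on a segment, because each activation pattern occurs on an interval. Hence $\log(1/\epsilon)\le C_fS(f,\epsilon)$, and (i) with $\beta=1$ gives the claim.

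(iii) Sample $n$ neurons from the normalized measure $|\nu|$, with output weights chosen so that their average is an unbiased estimate of $f$. By symmetrization and the contraction inequality, its expected uniform error is at most
$$C\,\mathbb E\sup_{Z\in\mathbb D^m}\Big|\frac1n\sum_{k=1}^n\varepsilon_k\big(\operatorname{Re}\langle a^{(k)},Z\rangle+b^{(k)}\big)\Big|\le C\sqrt{\frac{m+1}n}.$$
Here the $\varepsilon_k$ are independent signs, and the last step is Cauchy–Schwarz. Thus $S(f,\epsilon)\le Cm^2\epsilon^{-2}$. Since $\omega_f(\delta)\le\delta$, part (i) applies. ∎

### A.5 Proof of Theorem 3: upper bounds

We use two published results on real functions on $[0,1]^d$. Both hold for every integer $L\ge1$.

- A function with Euclidean Lipschitz constant $B$ is within $131B\sqrt d\,L^{-2/d}$ of an MLP of width $3^{d+3}\max(d,3)$ with $11L+18+2d$ hidden layers. This is the main theorem of [11], with its width parameter equal to 1.
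- A function in the unit ball of $W^{s,\infty}$ is within $C_{s,d}L^{-2s/d}$ of an MLP of width $25d+31$ with $L$ hidden layers [12, Theorem 1].

From now on $d=2m-1$, and we identify $\mathbb R\times\mathbb C^{m-1}$ with $\mathbb R^d$.

For (ii), apply the second result to the real and imaginary parts of $f$ on $[-1,1]^d\supset\Sigma$, with $L$ proportional to $N$. Then apply Theorem 1 with $\delta=N^{-2\max(s,1)}$. The term $m\log(m/\delta)$ is $O_{m,s}(\log N)$, so this proves the bound for large $N$. The remaining $N$ are covered by enlarging $C_{m,s}$.

For (i), we first reduce to a small part of the slice. Let $n$ be the power of two with $\sqrt m\le n<2\sqrt m$. List the $16n^2$ points of $n^{-1}\mathbb Z^2\cap[-2,2)^2$ along the discrete Hilbert curve, as $H_0,H_1,\dots$. Consecutive points are neighbours, and each aligned block of $4^j$ indices fills a subsquare of side $2^j/n$. Hence
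$$|H_a-H_b|^2\le C|a-b|/n^2.\tag{6}$$
Let $\mathcal H$ be the set of clouds
$$A=(x,H_{a_1},\dots,H_{a_{m-1}}),\qquad x\in\{0,\tfrac1n,\dots,1\},\quad a_1\le\dots\le a_{m-1}.$$
Then $|\mathcal H|\le(n+1)2^{m+16n^2}\le C^m$. Let $Q_A\subset\mathbb R^d$ be the closed cube with centre $A$ and side $4/n$, and put $\Omega=\bigcup_AQ_A$.

**Lemma 7.** *Let $f\in\mathcal L_m$ and $N\ge2$, and let $G$ be an MLP. There is $\Psi\in\mathcal{NR}(m)$ with*
$$\operatorname{size}\Psi\le m^C(\operatorname{size}G+\log N),\qquad\|\Psi-f\|_{\mathbb D^m}\le2\|G-f\|_\Omega+2/N.$$

*Proof.* Put $M=4m+1$. For $p\in[M]$, choose a continuous piecewise linear function $b_p$ on $[-1,1]$, with $O(n)$ pieces, such that
$$b_p(x)=\lfloor nx-p/M\rfloor$$
unless the fractional part of $nx-p/M$ exceeds $1-1/M$. A given $x$ is exceptional for at most one $p$. So for each $Y\in\Sigma$, more than half of the $p$ are exceptional for no real coordinate of $y_1,\dots,y_{m-1}$. Call these $p$ good.

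For good $p$, define $a_j$ by $H_{a_j}=(b_p(\operatorname{Re}y_j),b_p(\operatorname{Im}y_j))/n$. Each coordinate of $H_{a_j}$ is within $2/n$ of the corresponding coordinate of $y_j$. A piecewise linear function of the integer $4n\,b_p(\operatorname{Re}y_j)+b_p(\operatorname{Im}y_j)$ computes $a_j$.

The integers $\kappa_j=ma_j+j$, for $1\le j<m$, are distinct. Their ranks are $\rho_j=1+\sum_l\operatorname{cl}(\kappa_j-\kappa_l)$. For numbers $x_j\in[-1,1]$, the expression
$$\sum_j\big[(x_j-|\rho_j-k|)_+-(-x_j-|\rho_j-k|)_+\big]$$
selects the $x_j$ with $\rho_j=k$. Apply it to the real and imaginary parts of the $y_j$, and keep $y_0$ in place. This defines an MLP $T_p$ of size $m^{O(1)}$. For good $p$, the cloud $T_p(Y)$ is a permutation of $Y$ and lies in $\Omega$.

Let $F$ be the median of the $G\circ T_p$, taken separately for real and imaginary parts. A sorting network computes the median with size $O(M^2)$. Since most $p$ are good and $f$ is permutation invariant, $\|F-f\|_\Sigma\le2\|G-f\|_\Omega$.

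The function $f/\sqrt m$ is bounded by 1 on $\mathbb D^m$ and has modulus of continuity at most $\delta$. Apply Theorem 1 to $F/\sqrt m$ with $\delta=1/(\sqrt mN)$, and multiply the output by $\sqrt m$. ∎

It remains to construct $G$. Below, $\varphi$ stands for either $\operatorname{Re}f$ or $\operatorname{Im}f$.

**Large $N$.** After rescaling $Q_A$ to the unit cube, $\varphi$ has Lipschitz constant $4/n\le C/\sqrt d$. By [11], an MLP $G_A$ of size at most $C^mL$ is within $e=CL^{-2/d}$ of $\varphi$ on $Q_A$. Let $P_A$ clip each coordinate to $Q_A$, and set
$$G(Y)=\min_{A\in\mathcal H}\big(G_A(P_AY)+\|Y-P_AY\|_{\ell^1}\big).$$
Every term is at least $\varphi(Y)-e$, by the Lipschitz property. A term with $Y\in Q_A$ is at most $\varphi(Y)+e$. Thus $\|G-\varphi\|_\Omega\le e$.

Lemma 7 now gives size at most $C_1^m(L+\log N)$, for an absolute $C_1\ge2$. Put $C_2=4C_1^2$. If $N\ge C_2^m$, take $L=\lfloor N/(2C_1^m)\rfloor$. The size is then at most $N$, and the error is at most
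$$C(4C_1^m)^{2/d}N^{-2/d}+2/N\le C'N^{-2/d}.$$

**Small $N$.** Let $m^{C_0}\le N<C_2^m$ and $1\le k\le m-1$. Split the indices $1,\dots,m-1$ into $k$ consecutive blocks of length at most $2m/k$, and put $\Delta=\lceil16n^2/k\rceil$.

Given $A\in\mathcal H$, form $A'$ as follows. Replace $x$ by $0$. In each block, replace all $a_j$ by the first of them, rounded down to a multiple of $\Delta$. The result is described by a nondecreasing sequence of $k$ values out of at most $k$, so there are at most $4^k$ clouds $A'$.

The ranges of the $a_j$ over the blocks have total length at most $16n^2$. By (6),
$$\|A-A'\|^2\le1+\frac{2m}k\cdot\frac C{n^2}\,(16n^2+k\Delta)\le\frac{C'm}k.$$
Each $Q_A$ has diameter $O(1)$. Hence every $Y\in\Omega$ is within $C\sqrt{m/k}$ of some $A'$. Consequently, McShane's formula
$$\min_{A'}\big(\varphi(A')+\|Y-A'\|\big)$$
is within $C\sqrt{m/k}$ of $\varphi$ on $\Omega$. By Lemma 4, each norm can be computed within 1 with size $m^{O(1)}$.

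Lemma 7 gives size at most $m^C(4^k+\log N)$ and error at most $C\sqrt{m/k}$. Take $k=\min(m-1,\lfloor\log_{16}N\rfloor)$. If $C_0$ is large enough, then $k\ge1$ and the size is at most $2m^C\sqrt N\le N$. Since $N<C_2^m$, we have $k\ge c\log N$ and $N^{-2/d}\ge c$. This proves the upper bound in (i). ∎

### A.6 Proof of Theorem 3: lower bounds

We find many clouds on which functions in $\mathcal L_m$ take arbitrary signs, and then show that small networks cannot produce all these signs.

**Lemma 8.** *Let $2\le k\le m$, $q=\lfloor m/k\rfloor$ and $0<r\le1/2$. There is a finite set $\mathcal P\subset\mathbb D^m$ with $|\mathcal P|\ge c^kr^{-(2k-1)}$ and the following properties.*

*(i) The points of all its clouds have at most $C\sqrt k/r$ distinct moduli.*

*(ii) For every $\varepsilon\in\{\pm1\}^{\mathcal P}$, some $f\in\mathcal L_m$ satisfies $|f|\le\sqrt q\,r/2$ and $f(Z)=\varepsilon_Z\sqrt q\,r/2$ for all $Z\in\mathcal P$.*

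*Proof.* **Step 1: Clouds with $k$ points.** Let
$$U=\{X\in\mathbb C^k:\ \tfrac34\le|x_0|\le1,\ |x_j|\le\tfrac14\text{ for }j\ge1\}.$$
Let $U'\subset U$ consist of the clouds whose moduli are multiples of $1/(4\lceil\sqrt k/r\rceil)$. Rounding moduli down shows that each cloud in $U$ is within $r$ of $U'$.

Choose a maximal set $\mathcal P_0\subset U'$ whose orbits under $\mathbb S\times S_k$ are at mutual distance at least $r$. The $2r$-neighbourhoods of these orbits cover $U$. An orbit consists of at most $k!$ circles of radius at most $\sqrt k$. Its $2r$-neighbourhood is therefore covered by at most $7k!\sqrt k/r$ balls of radius $3r$, each of volume $\pi^k(3r)^{2k}/k!$. Since $U$ has volume at least $(\pi/16)^k$, we get $|\mathcal P_0|\ge c^kr^{-(2k-1)}$.

For any signs $\varepsilon_X$, all $X,X'\in\mathcal P_0$ and all $\theta\in\mathbb S$, we claim that
$$\frac r2|\varepsilon_X\theta-\varepsilon_{X'}|\le\min\Big(\frac12,\ \min_{\sigma\in S_k}\|\theta\sigma^*X-X'\|\Big).\tag{7}$$
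The left side is at most $r\le1/2$, which settles the case $X\ne X'$. For $X=X'$, consider entry $0$ of $\theta\sigma^*X-X$. Its modulus is at least $\frac34|\theta-1|$ if $\sigma$ fixes $0$, and at least $1/2$ otherwise. This proves (7).

**Step 2: Repeating points.** Form $\widetilde X\in\mathbb D^m$ from $q$ copies of each $x_j$ with $j\ge1$, and $q_0=m-(k-1)q\ge q$ copies of $x_0$. Let $\mathcal P=\{\widetilde X:X\in\mathcal P_0\}$. Then (i) holds.

For $\sigma\in S_m$ we can write
$$\|\theta\sigma^*\widetilde X-\widetilde X'\|^2=\sum_{j,l\in[k]}B_{jl}|\theta x_j-x_l'|^2,$$
where $B$ is nonnegative with row and column sums $(q_0,q,\dots,q)$. There are two cases.

- If $B_{00}<q_0-q$, more than $q$ copies of $x_0$ are matched to points of modulus at most $1/4$. The sum is then at least $q/4$.
- Otherwise, subtracting $q_0-q$ from $B_{00}$ leaves $q$ times a doubly stochastic matrix. By Birkhoff's theorem, the sum is at least $q\min_{\sigma'\in S_k}\|\theta\sigma'^*X-X'\|^2$.

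Together with (7), this shows that $f(\theta\sigma^*\widetilde X)=\varepsilon_X\theta\sqrt q\,r/2$ is well defined and 1-Lipschitz on the union of the orbits.

**Step 3: Extension.** Extend $f$ to $\mathbb C^m$ by Kirszbraun's theorem, and project its values onto the disc of radius $\sqrt q\,r/2$. Then replace $f(Z)$ by the average of $\overline\theta f(\theta\sigma^*Z)$ over $\mathbb S\times S_m$. These operations preserve the Lipschitz bound and the values on $\mathcal P$, and the result lies in $\mathcal R(m)$. ∎

**Lemma 9.** *Let $N\ge2$. Let $\mathcal P$ be a set of $P$ clouds whose points have at most $n$ distinct moduli in total. Suppose that for every $\varepsilon\in\{\pm1\}^{\mathcal P}$, some $\Psi\in\mathcal{NR}(m)$ of size at most $N$ has $\varepsilon_Z\operatorname{Re}\Psi(Z)>0$ on $\mathcal P$. Then $P\le Cm^2(N+n)^2$.*

*Proof.* A weight unit of size at most $N$ has at most $N$ real channels and neurons. There are thus $2^{O(N\log N)}$ choices for its layers and the positions of its nonzero weights. Fix one choice.

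Any vector unit satisfies $\psi(0)=0$ and $\psi(z)=\psi(|z|)z/|z|$. We treat its values at the $n$ moduli as free variables. Together with the parameters of $\alpha$, this gives $v\le N+2n$ real variables.

Evaluating the weight units in (1) on one cloud uses at most $R=m^2N$ ReLUs. Fix a cloud and one of the at most $2^R$ on/off patterns. The inputs of the ReLUs, and $\operatorname{Re}\Psi(Z)$, then become polynomials of degree at most $N+1$ in the $v$ variables. Over all clouds and patterns there are at most $P(R+1)2^R$ polynomials. Their signs determine the true patterns layer by layer, and hence the signs of $\operatorname{Re}\Psi$ on $\mathcal P$.

By Warren's theorem in the form used in [16], $M$ real polynomials of degree at most $D$ in $v$ variables attain at most $(CDM)^v$ sign vectors in $\{-,0,+\}^M$. Taking logarithms,
$$P\le C(N+n)(m^2N+\log P).$$
Since $\log P\le\sqrt P$, the claim follows. ∎

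We may assume $C_0\ge2$, so that $N\ge m^2$. Apply Lemma 8 with
$$r=\kappa\,(mN)^{-2/(2k-1)},\qquad0<\kappa\le\tfrac12.$$
Then $|\mathcal P|\ge c^k\kappa^{-(2k-1)}m^2N^2$. Since $(mN)^{2/3}\le N$, the number of moduli is at most $C\sqrt k\,N/\kappa$.

If networks of size at most $N$ produced all sign vectors on $\mathcal P$, Lemma 9 would give $c^k\kappa^{-(2k-3)}\le Ck$. As $2k-3\ge k/2$, a small absolute $\kappa$ makes this false for every $k\ge2$.

Fix this $\kappa$ and a sign vector $\varepsilon$ that is not produced. The corresponding $f$ from Lemma 8 is at distance at least $\sqrt q\,r/2$ from every network of size at most $N$. Hence
$$E_N(\mathcal L_m)\ge c\sqrt{m/k}\,(mN)^{-2/(2k-1)}\qquad(2\le k\le m).\tag{8}$$

**Part (i).** Taking $k=m$ in (8) gives $E_N(\mathcal L_m)\ge cN^{-2/(2m-1)}$, which is the claim when $\log N\ge m$. If $\log N<m$, take $k=\max(2,\lfloor\log N\rfloor)$. Then $(mN)^{-2/(2k-1)}\ge c$, and (8) gives $E_N(\mathcal L_m)\ge c\sqrt{m/\log N}$. This implies the claim in that range.

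**Part (ii).** Take $k=m$, so that $q=1$, and let $\varepsilon$ and $f$ be as above. Let $f_r$ be the convolution of $f$ with a fixed smooth radial probability density, scaled to have support in the ball of radius $r/4$.

The group acts by linear isometries, so $f_r\in\mathcal R(m)$. Since $f$ is 1-Lipschitz, $\varepsilon_Z\operatorname{Re}f_r(Z)\ge r/4$ on $\mathcal P$. Since $|f|\le r/2$, the derivatives of $f_r$ of order $j$ are bounded by $C_{m,j}r^{1-j}$. Interpolating between orders $\ell$ and $\ell+1$ bounds the required Hölder constants by $C_{m,s}r^{1-s}$.

Thus $c_{m,s}r^{s-1}f_r\in\mathcal F_m^s$. Every network of size at most $N$ misses the sign of its real part at some cloud in $\mathcal P$, and so has error at least $c_{m,s}r^s/4$. By the choice of $r$, this is at least $c'_{m,s}N^{-2s/(2m-1)}$. ∎
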